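# Wasserstein Robust Optimization with a Common Worst-case Distribution Under Stochastic Dominance Constraints: Structural Properties

Claude

*Autonomous unpublished manuscript*

**Abstract** Worst-case distributions in a Wasserstein ball around $N$ samples can normally be chosen with $N+1$ atoms. We ask what happens when the worst-case distribution must also preserve the second-order dominance of a fixed long-only portfolio over a different long-only benchmark. Returns range over $\mathbb R^n$ with the Euclidean norm. For the expected loss and Wasserstein order 2, if the portfolios share no asset, then $N$ atoms suffice and feasibility is decided by a convex quadratic program. If they share an asset, feasibility is NP-hard at order 2, and three samples can require arbitrarily many atoms at every order $p\in(1,\infty)$. If, in addition, the portfolio has a larger norm than the benchmark, then for the lower semivariance and order 2 there are three samples whose unique worst-case distribution is atomless and lives on a Cantor set. Finally, we solve a two-asset, two-scenario example. At a sufficiently large fixed radius, its worst-case value is asymptotically normal exactly when the true scenario probability is irrational.

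**Keywords** Distributionally robust optimization · Wasserstein distance · Stochastic dominance · Worst-case distribution · Sturmian sequence

**Mathematics Subject Classification** 90C15 · 90C34 · 90C60

## 1 Introduction

Stochastic dominance constraints compare a random outcome with a benchmark through infinitely many expectation inequalities [1]. When the underlying distribution is known only through samples, it is common to replace it by a Wasserstein ball around the empirical distribution [2,3].

Mei, Chen, Ji, Xu and Liu [4] distinguished two ways of doing so. In their model (RP), the objective and each constraint have separate worst-case distributions. They studied the convergence of this model and tested it on a dominance-constrained portfolio problem. Their other model, [4, eq. (4)], evaluates everything under one distribution from the ball $\widetilde{\mathcal Q}_N$:
$$\min_{z\in Z_0}\ \sup_{Q\in\widetilde{\mathcal Q}_N}\{\mathrm E_Q[f(z,\xi)]:\ \mathrm E_Q[h(\eta,z,\xi)]\leqslant0,\ \forall\eta\in\Gamma\}.\tag{1}$$
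They did not analyze it. We ask: *under dominance constraints, what does the common worst-case distribution look like, and how many scenarios does it need?*

Existing results suggest a number comparable with $N$. Without side constraints, $N+1$ atoms suffice [3,5]. For convex-piecewise concave losses, [6] obtained least-favorable distributions whose support exceeds this size by at most the dimension of the decision. The robust dominance models in [7,8] are of type (RP), so each of their inner problems has no side constraint. The closest results concern Wasserstein projections of one law onto the laws ordered with respect to a second, fixed law. These are explicit on the line [9,10]. In (1), however, the portfolio return and the benchmark return are functions of the same random vector, and transport moves them together.

This interaction changes the answer in three respects. All results concern the inner problem of (1) for fixed long-only portfolios $z\ne w$, with returns in Euclidean $\mathbb R^n$.

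Firstly, the worst-case distribution may have no atoms. For the lower semivariance and $p=2$, this occurs with three samples whenever $z^{\mathrm T}w>0$ and $\|z\|>\|w\|$ (Theorem 2). Both conditions are automatic for the equally weighted benchmark used in [4].

Secondly, the expected loss exhibits a dichotomy at $p=2$. If $z^{\mathrm T}w=0$, then $N$ atoms suffice and feasibility is decidable in polynomial time (Proposition 1). If $z^{\mathrm T}w>0$, the number of atoms is unbounded already for $N=3$, and feasibility is NP-hard (Theorems 3 and 4). The unboundedness holds for every $p\in(1,\infty)$. The hardness also applies to computing the Wasserstein projection statistic, in the sense of [11], for testing dominance from paired data.

Thirdly, the asymptotics can depend on arithmetic. In a two-scenario example with a sufficiently large fixed radius, the worst-case value has a normal limit if and only if the true scenario probability is irrational (Theorem 5).

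Our main step is to show that the common worst case selects an optimal *ordering* of the samples along an infinite sequence. Several ingredients are borrowed. Minimization over couplings with equal marginals is Mather's problem [12]. Eliminating the positions from a piecewise quadratic chain is due to Aubry [13]. The optimality of Sturmian sequences and the corners of their energy, recalled in Lemma 4, are due to [14,15,16]. Our use of PARTITION is in the spirit of hardness proofs for multimarginal transport [17]. What we add is the passage from the dominance inequalities to an ordering problem, and the constructions with equally weighted samples.

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. For a vector $(a_i)$ we also write $a(i)=a_i$.

## 2 The Model with a Common Worst-case Distribution

Let $1<p<\infty$ and $\widehat P=\sum_i\pi_i\delta_{\xi_i}$, a finite sum with $\xi_i\in\mathbb R^n$. When we speak of $N$ *samples*, all weights are $1/N$. Fix distinct vectors $z,w$ in the unit simplex, and put
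$$\mathcal D=\{Q:\ \mathrm E_Q\|\xi\|<\infty,\ \ \mathrm E_Q(\eta-z^{\mathrm T}\xi)_+\leqslant \mathrm E_Q(\eta-w^{\mathrm T}\xi)_+\ \ \forall\eta\in\mathbb R\}.$$
By continuity, the countably many rational $\eta$ define the same set. The inner problem of (1) is
$$\text{(CP)}\qquad \sup\{\mathrm E_Qf(z^{\mathrm T}\xi):\ W_p(Q,\widehat P)\leqslant\epsilon,\ Q\in\mathcal D\},$$
where $W_p^p(Q,Q')$ is the least value of $\mathrm E\|\xi-\xi'\|^p$ over couplings of $Q$ and $Q'$. We call its maximizers *worst-case distributions*. We consider the expected loss, $f(x)=-x$, and the lower semivariance about the target zero, $f(x)=x_-^2$.

Laws with a bounded moment of some order greater than one form a relatively compact set in $W_1$. The set $\mathcal D$ is closed in $W_1$, and transport costs are lower semicontinuous. Hence, for the expected loss, a worst-case distribution exists whenever (CP) is feasible. For $p=2$, feasibility means
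$$\rho:=\min_{Q\in\mathcal D}W_2(Q,\widehat P)\leqslant\epsilon .$$

Since $z$ and $w$ are linearly independent, there is a unique shortest vector $\omega(u,v)$ with $z^{\mathrm T}\omega=u$ and $w^{\mathrm T}\omega=v$. It is linear in $(u,v)$, and
$$c(u,v):=\|\omega(u,v)\|^2=\frac{\|w\|^2u^2-2(z^{\mathrm T}w)uv+\|z\|^2v^2}{\|z\|^2\|w\|^2-(z^{\mathrm T}w)^2}.\tag{2}$$
Put $\hat x_i=z^{\mathrm T}\xi_i$ and $\hat y_i=w^{\mathrm T}\xi_i$. These numbers can be given arbitrary values by choosing the samples.

**Definition 1** A *plan* is the law of a triple $(I,X,Y)$, where $I$ has law $\pi$ and $X,Y$ are integrable. It is *admissible* if $\mathrm E(\eta-X)_+\leqslant \mathrm E(\eta-Y)_+$ for all $\eta$. Its *cost* is $T=\mathrm E\,c(X-\hat x_I,Y-\hat y_I)^{p/2}$. Its *lift* is the law of $\xi_I+\omega(X-\hat x_I,Y-\hat y_I)$.

The lift of an admissible plan lies in $\mathcal D$, within distance $T^{1/p}$ of $\widehat P$. Conversely, an optimal coupling of $\widehat P$ and $Q\in\mathcal D$ gives an admissible plan with $T\leqslant W_p^p(Q,\widehat P)$, and equality forces $Q$ to be its lift. In particular, $\rho^2$ is the least cost of an admissible plan when $p=2$.

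**Lemma 1** *For $t>0$, let $\Lambda_t$ be the infimum of $T-t\,\mathrm Ef(X)$ over admissible plans of finite cost. The value of (CP) is at most $(\epsilon^p-\Lambda_t)/t$. If a minimizing plan has $T=\epsilon^p$, then its lift attains this bound, and every worst-case distribution is the lift of a minimizing plan.*

*Proof* The plan obtained from a feasible $Q$ satisfies
$$t\,\mathrm Ef(X)\leqslant T-\Lambda_t\leqslant W_p^p(Q,\widehat P)-\Lambda_t\leqslant\epsilon^p-\Lambda_t.$$
The lift of the given minimizer is feasible and attains the last value. Hence all three inequalities are equalities for every worst-case distribution. ∎

We first settle the case of portfolios without a common asset.

**Proposition 1** (*Disjoint portfolios*) *Let $p=2$ and $z^{\mathrm T}w=0$, and consider $N$ samples. Then $\rho^2$ is the value of a convex quadratic program with $2N$ variables and $O(N)$ constraints. If (CP) is feasible and $f(x)=-x$, some worst-case distribution has at most $N$ atoms.*

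*Proof* Here $c=Au^2+Cv^2$. Admissibility is equivalent to $\int_0^sF_X^{-1}\geqslant\int_0^sF_Y^{-1}$ for all $s\in[0,1]$ [18, Section 4.A]. Let $\bar x_r,\bar y_r$ be the averages of these quantile functions over $((r-1)/N,r/N)$. Both sequences are nondecreasing, and
$$\sum_{r\leqslant l}\bar x_r\geqslant\sum_{r\leqslant l}\bar y_r,\qquad l=1,\dots,N.$$
Optimality of the monotone coupling and Jensen's inequality give
$$T\geqslant\frac1N\sum_{r=1}^N\big[A(\bar x_r-\hat x_{(r)})^2+C(\bar y_r-\hat y_{(r)})^2\big],$$
where parentheses denote order statistics.

Conversely, take any two sequences satisfying these linear constraints. Assign them to the samples according to the ranks of $\hat x_i$ and $\hat y_i$, respectively. This gives an admissible plan with $N$ atoms, whose cost is the right-hand side. Averaging and reassigning in this way preserves $\mathrm EX$. ∎

Convex quadratic programs with rational data are solvable in polynomial time [19]. For the remaining case, we extend a plan to a stationary sequence.

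**Lemma 2** *Every admissible plan is the law of $(I_0,X_0,Y_0)$ in a stationary sequence $(I_k,X_k,Y_k)_{k\in\mathbb Z}$ with $\mathrm E[Y_1\mid\mathcal F_0]\leqslant X_0$, where $\mathcal F_0$ is generated by the terms with $k\leqslant0$. If the second moments are finite, then*
$$\mathrm E[(Y_0)_-^2-(X_0)_-^2]\geqslant \mathrm E[(Y_1)_--(X_0)_-]^2.\tag{3}$$

*Proof* By Strassen's theorem [18, Theorem 4.A.5], there is a Markov kernel that carries the law of $X$ to that of $Y$ and has mean at most $x$ when started at $x$. Draw $Y_{k+1}$ from this kernel at $X_k$. Then draw $(I_{k+1},X_{k+1})$ from the conditional law of $(I,X)$ given $Y=Y_{k+1}$. The plan is invariant for this Markov chain, which gives the stationary sequence.

Jensen's inequality yields $\mathrm E[(Y_1)_-\mid\mathcal F_0]\geqslant(X_0)_-$. The difference of the two sides of (3) is $2\mathrm E[(X_0)_-((Y_1)_--(X_0)_-)]$, which is therefore nonnegative. ∎

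## 3 Structure of the Worst-case Distribution

From now on, the two portfolios have an asset in common.

**Assumption 1** $z^{\mathrm T}w>0$.

We need an auxiliary problem for a general positive definite form $q(u,v)=Au^2-2Buv+Cv^2$ with $B>0$. Define $\lambda\in(0,1)$ by $\lambda+\lambda^{-1}=(A+C)/B$, and put
$$\alpha=B/\lambda,\qquad\gamma_+=\alpha-A,\qquad\gamma_-=\alpha-C,\qquad\kappa=\frac{\gamma_+\gamma_-}{\gamma_++\gamma_-}.$$
Then
$$q(u,v)=\alpha(u-\lambda v)^2+\gamma_+(v^2-u^2)=\alpha(v-\lambda u)^2-\gamma_-(v^2-u^2).\tag{4}$$
Both $\gamma_\pm$ are positive, since their sum is $\alpha(1-\lambda^2)$ and their product is $AC-B^2$.

Given *centers* $(x_i,y_i)$, the *$q$-cost* of a plan is $T_q=\mathrm E\,q(X-x_I,Y-y_I)$. We use the invertible change of coordinates
$$a_i=x_i-\lambda y_i,\qquad b_i=y_i-\lambda x_i .$$
An *ordering* is a stationary sequence $\mathbf I=(I_k)_{k\in\mathbb Z}$ with marginal $\pi$. For an ordering, define
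$$L_k=\sum_{d\geqslant1}\lambda^{d-1}a(I_{k-d}),\qquad R_k=\sum_{d\geqslant0}\lambda^db(I_{k+d}),\qquad U_k=\frac{\gamma_-L_k+\gamma_+R_k}{\gamma_++\gamma_-},$$
$$H(\mathbf I)=-\sum_{d\geqslant1}\lambda^{d-1}\mathrm E[a(I_0)b(I_d)],\qquad \mathcal E(\mathbf I)=\kappa\sum_i\pi_i(a_ix_i+b_iy_i)+2\kappa H(\mathbf I).\tag{5}$$
An ordering is *optimal* if it minimizes $H$. Optimal orderings exist by weak compactness. We denote the minima of $H$ and $\mathcal E$ by $H^*$ and $\mathcal E^*$.

**Lemma 3** (*Cost identities*) *With $g_k=x(I_{k-1})-y(I_k)$, we have*
$$\mathcal E(\mathbf I)=\kappa\sum_{d\in\mathbb Z}\lambda^{|d|}\mathrm E[g_0g_d].\tag{6}$$
*Let $(I_k,X_k,Y_k)$ be stationary and square integrable. Put $\Delta=Y_1-X_0$, $u=X_0-U_1$ and $v=Y_0-U_0$. The $q$-cost of $(I_0,X_0,Y_0)$ satisfies*
$$T_q=\mathcal E(\mathbf I)+2\gamma_-\mathrm E[L_1\Delta]-\gamma_-\mathrm E[Y_0^2-X_0^2]+\alpha\mathrm E(v-\lambda u)^2,\tag{7}$$
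$$T_q=\mathcal E(\mathbf I)-2\gamma_+\mathrm E[R_1\Delta]+\gamma_+\mathrm E[Y_0^2-X_0^2]+\alpha\mathrm E(u-\lambda v)^2.\tag{8}$$
*In particular, $(I_0,U_1,U_0)$ is a bounded admissible plan of $q$-cost $\mathcal E(\mathbf I)$.*

*Proof* Write $x,y,a,b$ for the values at $I_0$. Put $\bar u=U_1-x$, $\bar v=U_0-y$ and
$$\psi_k=\kappa(L_k-R_k)=\gamma_-(L_k-U_k)=\gamma_+(U_k-R_k).$$
The recursions $L_1-x=\lambda(L_0-y)$ and $R_0-y=\lambda(R_1-x)$ give
$$\alpha(\bar v-\lambda\bar u)=\gamma_-(L_0-y),\qquad\alpha(\bar u-\lambda\bar v)=\gamma_+(R_1-x).$$
Hence $\nabla q(\bar u,\bar v)=2(-\psi_1,\psi_0)$. By stationarity,
$$\mathrm E\,q(\bar u,\bar v)=\mathrm E[\psi_0\bar v-\psi_1\bar u]=\mathrm E[\psi_0g_0].$$
Since $L_0-R_0=\sum_d\lambda^{|d|}g_d$, this equals the right-hand side of (6). It also equals
$$\kappa\,\mathrm E[L_1x-L_0y+R_0y-R_1x]=\kappa\,\mathrm E[ax+by-L_0b-R_1a]=\mathcal E(\mathbf I).$$
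Expanding $q$ about $(\bar u,\bar v)$ and using stationarity again, we obtain
$$T_q=\mathcal E(\mathbf I)+2\mathrm E[\psi_1\Delta]+\mathrm E\,q(u,v).$$
Now insert (4) and $\mathrm E[v^2-u^2]=\mathrm E[Y_0^2-X_0^2]-2\mathrm E[U_1\Delta]$. This gives (7) and (8). For the last assertion, take $X_k=U_{k+1}$ and $Y_k=U_k$, which have the same law. ∎

### 3.1 The Lower Semivariance

Under the next assumption, the dominance inequalities lead to the ordering problem without any approximation.

**Assumption 2** $p=2$, $f(x)=x_-^2$ and $\|z\|>\|w\|$.

Fix $t$ with $\|z\|^{-2}<t<\|w\|^{-2}$, and take $q=c-tv^2$. This form is positive definite because $v^2\leqslant\|w\|^2c(u,v)$. Define the centers by completing the square:
$$c(X-\hat x_i,Y-\hat y_i)-tY^2=q(X-x_i,Y-y_i)+\tau_i .\tag{9}$$
The map $(\hat x_i,\hat y_i)\mapsto(x_i,y_i)$ is a linear bijection.

**Theorem 1** (*Exact reduction*) *Let Assumptions 1 and 2 hold, and let $t$, $q$ and the centers be as above. Suppose that $a_i\leqslant0$ and $b_i\leqslant0$ for all $i$. Then $\Lambda_t=\sum_i\pi_i\tau_i+\mathcal E^*$. The minimizing plans are exactly the laws of $(I_0,U_1,U_0)$ for optimal orderings.*

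*Proof* By (4), the form $q+\gamma(v^2-u^2)$ is positive semidefinite for $0\leqslant\gamma\leqslant\gamma_-$. For $\gamma=t$ it equals $c-tu^2$, whose value at $(\|z\|^2,z^{\mathrm T}w)$ is $\|z\|^2-t\|z\|^4<0$. Thus $t>\gamma_-$.

Extend an admissible plan of finite cost by Lemma 2. From (7) and (9),
$$\begin{aligned}T-t\,\mathrm E(X_0)_-^2-\sum_i\pi_i\tau_i={}&\mathcal E(\mathbf I)+2\gamma_-\mathrm E[L_1\Delta]+\alpha\mathrm E(v-\lambda u)^2+\gamma_-\mathrm E(X_0)_+^2\\&+(t-\gamma_-)\mathrm E(Y_0)_+^2+(t-\gamma_-)\mathrm E[(Y_0)_-^2-(X_0)_-^2].\end{aligned}$$
The variable $L_1$ is nonpositive and $\mathcal F_0$-measurable, so $\mathrm E[L_1\Delta]\geqslant0$. Together with (3), this shows that every term after $\mathcal E(\mathbf I)$ is nonnegative. They all vanish for $X_k=U_{k+1}$, $Y_k=U_k$, because $U_k\leqslant0$. This proves the formula for $\Lambda_t$ and the optimality of the stated plans.

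For any minimizing plan, $\mathbf I$ must be optimal and all these terms must vanish. Then $X_0,Y_0\leqslant0$, and (3) gives $X_0=Y_1$. Consequently $u$ and $v$ have the same law. Since $v=\lambda u$ and $\lambda<1$, both are zero. ∎

To identify optimal orderings we use the *Sturmian sequence* of slope $\theta\in[0,1]$,
$$\sigma_k=\lfloor(k+1)\theta+\varphi\rfloor-\lfloor k\theta+\varphi\rfloor,\qquad\varphi\text{ uniform on }[0,1),$$
and the function
$$e_\lambda(\theta)=(1-\lambda)^2\sum_{l\geqslant2}\lambda^{l-2}\sum_{r\geqslant1}(l\theta-r)_+ .\tag{10}$$
The inner sum is convex and $l^2$-Lipschitz, so one-sided derivatives may be taken term by term. Thus $e_\lambda$ is differentiable at irrational points and has a corner at every rational point of $(0,1)$. In particular, it is strictly convex. The next lemma is classical [14,15,16]. We include a proof because we need its equality case.

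**Lemma 4** *A stationary $\{0,1\}$-valued sequence $(\sigma_k)$ with mean $\theta$ satisfies $\sum_{d\geqslant1}\lambda^{d-1}\mathrm E[\sigma_0\sigma_d]\geqslant e_\lambda(\theta)$. Equality holds exactly for the Sturmian law.*

*Proof* Define $S_k$, $k\in\mathbb Z$, by $S_0=0$ and $S_{k+1}-S_k=\sigma_k$. Counting pairs in windows gives
$$\sum_{d\geqslant1}\lambda^{d-1}\mathrm E[\sigma_0\sigma_d]=(1-\lambda)^2\sum_{l\geqslant2}\lambda^{l-2}\mathrm E\binom{S_l}2,\qquad\binom{S_l}2=\sum_{r\geqslant1}(S_l-r)_+ .$$
Jensen's inequality proves the bound. Equality holds exactly when each $S_l$ is confined to two consecutive integers, that is, when $|S_l-l\theta|<1$ almost surely. The Sturmian sequence has this property.

Conversely, this property and stationarity imply that any two of the numbers $S_k-k\theta$ differ by less than one. Their supremum $\varphi$ satisfies
$$S_k\leqslant k\theta+\varphi\leqslant S_k+1.$$
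Shifting the sequence changes $\varphi$ by $\theta$ modulo one. If $\theta$ is irrational, $\varphi$ is therefore uniform, and $S_k=\lfloor k\theta+\varphi\rfloor$ almost surely. If $\theta=r/s$ in lowest terms, the supremum is attained, so the second inequality is strict. In that case $\varphi$ is uniform on $\{0,1/s,\dots,(s-1)/s\}$, which again gives the Sturmian law. ∎

Suppose that $I_k=\sigma_k$ is Sturmian and that $a_1<a_0$, $b_1>b_0$. Summation by parts gives
$$\begin{aligned}L_0&=\frac{a_0}{1-\lambda}+(1-\lambda)(a_0-a_1)\sum_{d\geqslant1}\lambda^{d-1}\lfloor\varphi-d\theta\rfloor,\\ R_0&=\frac{b_0}{1-\lambda}+(1-\lambda)(b_1-b_0)\sum_{d\geqslant1}\lambda^{d-1}\lfloor\varphi+d\theta\rfloor.\end{aligned}$$
We record two consequences.

**(S1)** If $\theta=r/s$ in lowest terms, the $s$ phases give distinct values of $U_0$. The lift of $(I_0,U_1,U_0)$ has exactly $s$ atoms.

**(S2)** If $\theta$ is irrational, $L_0$ and $U_0$ are strictly increasing in $\varphi$, so they are atomless. The word $(\sigma_{-l},\dots,\sigma_l)$ takes at most $2l+2$ values and determines $U_0,U_1$ up to $O(\lambda^l)$. The support of the lift is thus covered by $O(l)$ balls of radius $O(\lambda^l)$. It is compact, has no isolated point and has Hausdorff dimension zero. Hence it is a Cantor set.

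Empirical weights are rational, so two samples cannot produce an irrational slope. With three samples, however, the mass of one can be divided between the other two in an irrational ratio.

**Lemma 5** *For every $\lambda\in(0,1)$ there are $a_i\leqslant-1$ and $b_i\leqslant0$, $i=0,1,2$, with $a_j<a_0$ and $b_j>b_0$ for $j=1,2$, such that the following holds. For uniform $\pi$, the optimal ordering is unique in law. It is a mixture of two Sturmian sequences with irrational slopes, one on the letters $\{0,1\}$ and one on $\{0,2\}$.*

*Proof* Let $\theta_1=1/\sqrt2$ and $\theta_2=1/(3-\sqrt2)$, so that $\theta_1^{-1}+\theta_2^{-1}=3$. Put
$$J_j=\big(\theta_je_\lambda'(\theta_j)-e_\lambda(\theta_j)\big)^{-1},\qquad\mu_j=J_je_\lambda'(\theta_j).$$
Strict convexity and $e_\lambda(0)=0$ give $J_j>0$ and
$$J_je_\lambda(\theta)-\mu_j\theta+1\geqslant0,\quad\text{with equality only at }\theta=\theta_j.\tag{11}$$
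Choose $M>0$ so large that
$$\min_{m\in\{0,1,\dots\}}(m+M^2\lambda^m)\geqslant1+\frac{J_1+J_2}{(1-\lambda)^2}.\tag{12}$$
Set $a'=(0,M,J_2/M)$, $b'=(0,J_1/M,M)$, $a_i=-1-a_i'$ and $b_i=b_i'-\max_jb_j'$. For a fixed marginal, $H$ differs by a constant from
$$\Phi(\mathbf I)=\mathrm E\Big[\sum_{d\geqslant1}\lambda^{d-1}a'(I_0)b'(I_d)-\mu_1\mathbf 1_{\{I_0=1\}}-\mu_2\mathbf 1_{\{I_0=2\}}+1\Big].$$
We minimize $\Phi$ over ergodic sequences with arbitrary marginals.

If only the letters $0$ and $j$ occur, Lemma 4 and (11) give $\Phi\geqslant0$. Equality holds only for the Sturmian sequence of slope $\theta_j$.

Suppose that both $1$ and $2$ occur. Cut the sequence before each $1$ whose preceding nonzero letter is $2$. Each piece consists of a word over $\{0,1\}$ ending in $1$, then $m\geqslant0$ zeros, and then a word over $\{0,2\}$ beginning with $2$. We bound the sum of the integrand of $\Phi$ over the positions of one piece.

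Apply Lemma 4 and (11) to the periodic repetition of its word over $\{0,j\}$, with a uniform phase. The interactions leaving one period total at most $J_j\sum_dd\lambda^{d-1}=J_j/(1-\lambda)^2$. Counting only its internal interactions, the word therefore contributes at least $-J_j/(1-\lambda)^2$. The middle zeros contribute $m$. The last $1$ and the first $2$ contribute $M^2\lambda^m$, and all other interactions are nonnegative. By (12), each piece contributes at least one. Cuts have positive frequency, so the ergodic theorem gives $\Phi>0$.

By ergodic decomposition, $\Phi\geqslant0$ for every stationary law, with equality exactly for mixtures of the two Sturmian laws. Exactly one mixture has a uniform marginal, namely the one with weights $1/(3\theta_1)$ and $1/(3\theta_2)$. ∎

**Theorem 2** (*Cantor worst case*) *Let Assumptions 1 and 2 hold. For every $\epsilon>0$ there are three samples for which (CP) has a unique worst-case distribution. This distribution is atomless, and its support is a Cantor set of Hausdorff dimension zero.*

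*Proof* Fix $t$ as in Theorem 1, and choose the samples so that their centers have the coordinates in Lemma 5. By Theorem 1, the minimizing plan is unique. By (S2), its lift has the stated properties, and in particular its cost $T$ is positive. Lemma 1 proves the theorem for $\epsilon^2=T$. Multiplying the samples by a positive constant gives any prescribed radius. ∎

### 3.2 The Expected Loss

For the expected loss, the term $-\gamma_-\mathrm E[Y_0^2-X_0^2]$ in (7) is no longer compensated. We use (8) instead, which gives an accurate reduction when $|b|:=\max_i|b_i|$ is small.

**Lemma 6** (*Approximate reduction*) *There are $\beta_0,\beta_1,\beta_2>0$, depending only on $q$, with the following property. If all $a_i\leqslant-1$ and $|b|\leqslant\beta_0$, then every square integrable admissible plan, extended by Lemma 2, satisfies*
$$T_q\geqslant\mathcal E(\mathbf I)-\beta_1|b|^2+\beta_2\mathrm E(Y_0-U_0)^2 .$$

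*Proof* We have $|R_k|\leqslant|b|/(1-\lambda)$. Taking $\beta_0=\gamma_-(1-\lambda)/(2\gamma_+)$ ensures that
$$(\gamma_++\gamma_-)(U_1-\lambda U_0)=\gamma_-a(I_0)+\gamma_+(R_1-\lambda R_0)\leqslant0 .$$
Hence $(X_0)_+\leqslant\chi:=|u-\lambda v|+\lambda(Y_0)_+$. By (4),
$$\alpha(u-\lambda v)^2+\gamma_+[(Y_0)_+^2-(X_0)_+^2]\geqslant q(\chi,(Y_0)_+).$$
Since $q$ is positive definite, the right-hand side is at least a positive multiple of $(u-\lambda v)^2+(X_0)_+^2+(Y_0)_+^2$. Moreover,
$$|\Delta|\leqslant|(Y_1)_--(X_0)_-|+(Y_1)_++(X_0)_+.$$
Combining these facts with (3) and (8), we find $\beta>0$, depending only on $q$, such that
$$\begin{aligned}T_q-\mathcal E(\mathbf I)&\geqslant-\frac{2\gamma_+|b|}{1-\lambda}\|\Delta\|_2+2\beta\big(\|\Delta\|_2^2+\|u-\lambda v\|_2^2\big)\\&\geqslant-\beta_1|b|^2+\beta\big(\|\Delta\|_2^2+\|u-\lambda v\|_2^2\big).\end{aligned}$$
Finally, $Y_1-U_1=\Delta+(u-\lambda v)+\lambda v$. By stationarity, $(1-\lambda)\|v\|_2\leqslant\|\Delta\|_2+\|u-\lambda v\|_2$, which completes the proof. ∎

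**Theorem 3** (*No bound on the number of scenarios*) *Let Assumption 1 hold, with $1<p<\infty$ and $f(x)=-x$. For every $\epsilon>0$ and every integer $K\geqslant1$, there is a nonempty open set of sample triples in $(\mathbb R^n)^3$ on which worst-case distributions exist and all have more than $K$ support points.*

*Proof* The function $F(u,v)=c(u,v)^{p/2}+u$ is strictly convex and coercive. Its minimizer $\zeta^*$ is nonzero, since $\nabla F(0)=(1,0)$. Thus
$$F(\zeta^*+\zeta)=F(\zeta^*)+q(\zeta)+o(\|\zeta\|^2)$$
with $q$ positive definite. Since $\partial_vc(\zeta^*)=0$, the mixed derivative of $F$ at $\zeta^*$ is a positive multiple of that of $c$. By (2) and Assumption 1, $q$ has $B>0$. Call a plan *small* if $Y$ takes at most $K$ values. Weak limits of small plans are small.

*Step 1.* Take $(a,b)$ from Lemma 5, and let $H$ refer to these coordinates. Use the centers with coordinates $(a,\delta b)$, whose ordering objective is $\delta H$. We claim that, for sufficiently small $\delta>0$, no small admissible plan has $T_q\leqslant\mathcal E^*$.

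Otherwise such plans exist along a sequence $\delta\to0$. For their stationary extensions, Lemma 6 gives
$$2\kappa\delta\,(H(\mathbf I)-H^*)+\beta_2\mathrm E(Y_0-U_0)^2\leqslant\beta_1\delta^2|b|^2 .$$
Hence the orderings converge weakly to the unique optimal ordering of Lemma 5. Since $R_0=O(\delta)$, the variables $Y_0$ converge in law to $\gamma_-L_0/(\gamma_++\gamma_-)$ for that ordering. This limit is atomless by (S2), a contradiction. Fix such a $\delta$ and the corresponding centers.

*Step 2.* For $0<h\leqslant1$, choose samples with $(\hat x_i,\hat y_i)=h(x_i,y_i)-\zeta^*$, and write $(X,Y)=h(X',Y')$. Minimizing $T+\mathrm EX$ is then equivalent to minimizing
$$\mathrm EF_h(X'-x_I,Y'-y_I),\qquad F_h(\zeta)=h^{-2}[F(\zeta^*+h\zeta)-F(\zeta^*)],$$
over admissible plans. We have $F_h\to q$ locally uniformly as $h\to0$. The quadratic expansion and the growth of $F$ also give
$$F_h(\zeta)\geqslant\beta\min\{\|\zeta\|^2,\|\zeta\|^{\min(p,2)}\},$$
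with $\beta>0$ independent of $h$.

Minimizers therefore exist. Comparison with the bounded plan of Lemma 3 shows that the minimum values have upper limit at most $\mathcal E^*$. The rescaled minimizers are thus relatively compact in $W_1$ as $h\to0$. Since $F_h\geqslant0$, every limit is an admissible plan with $T_q\leqslant\mathcal E^*$. By Step 1, no minimizer is small once $h$ is small enough.

Fix such an $h$ and a minimizer, and let $\epsilon^p$ be its cost. By Lemma 1 with $t=1$, every worst-case distribution has more than $K$ support points.

*Step 3.* Replacing $(X,Y)$ by $(X+s,Y+s)$ preserves admissibility. At the minimizer, therefore, $dT/ds=-1$ at $s=0$. It follows that $\epsilon>0$ and that some $Q^0\in\mathcal D$ lies strictly inside the ball. In particular, (CP) is feasible for nearby samples.

Suppose that a sequence of samples converging to ours has worst-case distributions with at most $K$ atoms. A subsequence converges in $W_1$ to a feasible $Q$ with at most $K$ atoms. Let $Q^*$ be a worst-case distribution for our samples. By convexity of $W_p^p$, each mixture $(1-s)Q^*+sQ^0$ with $0<s<1$ is eventually feasible along the sequence. Letting $s\to0$ shows that $Q$ is also a worst-case distribution, contrary to Step 2. This proves openness. Scaling the samples gives any prescribed radius. ∎

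The ordering problem can also encode a combinatorial search.

**Theorem 4** (*Hardness*) *Fix rational $z\neq w$ satisfying Assumption 1, and let $p=2$. Given rational samples and a rational $\epsilon$, deciding whether (CP) is feasible is NP-hard under polynomial-time Turing reductions. This holds in particular for two assets.*

*Proof* Take $q=c$. In the NP-complete problem PARTITION [20], we are given positive integers $s_1,\dots,s_\ell$ and ask whether some signed sum $\sum_j\pm s_j$ vanishes. Let $\bar s=\sum_js_j$. Append zeros until $4\bar s\lambda^\ell\leqslant1-\lambda$. Below, $O(\cdot)$ hides factors with computable bounds of polynomial bit length.

*Step 1: construction.* Use the $2\ell$ indices $i=(j,\pm)$ with equal weights, and put $r(i)=\pm s_j$. Take the centers $M(x^0,y^0)+(x^1,y^1)$, with $M$ chosen below. Here
$$y_i^0=j,\qquad x_i^0=j+1\ \text{ if }j<\ell,\qquad x_i^0=1\ \text{ if }j=\ell,$$
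and $(x^1,y^1)$ has coordinates
$$a_i^1=\lambda^jr(i),\qquad b_i^1=-\lambda^{1-j}r(i).$$
Superscripts $0$ and $1$ refer to the two parts of the centers.

For an ordering, write $j_k,r_k$ for the values at $I_k$. Call $k$ a *defect* if $j_k\not\equiv j_{k-1}+1\pmod\ell$, and let $\nu$ be the probability of a defect. The variable $g_k^0$ vanishes except at defects, where $1\leqslant|g_k^0|\leqslant\ell$. The Fourier series of $(\lambda^{|d|})$ is bounded below by $(1-\lambda)/(1+\lambda)$. Hence (6) and the spectral representation of $g^0$ give
$$\mathcal E\geqslant\kappa\frac{1-\lambda}{1+\lambda}M^2\nu-O(M\nu)+\mathcal E^1,\tag{13}$$
and $\mathcal E=\mathcal E^1$ when $\nu=0$.

Put $Z_k=\lambda^{1-j_k}L_k^1$. Then $H^1=\mathrm E[Z_0r_0]$ and
$$Z_{k+1}=\lambda^{1+j_k-j_{k+1}}(Z_k+r_k).\tag{14}$$
Using $\mathrm EZ_1^2=\mathrm EZ_0^2$, we obtain
$$\mathcal E^1=E_0+\kappa\,\mathrm E\big[(1-\lambda^{2(1+j_0-j_1)})(Z_0+r_0)^2\big],\tag{15}$$
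where $E_0=\kappa\sum_i\pi_i(a_i^1x_i^1+b_i^1y_i^1-r(i)^2)$. If time $1$ is not a defect, the first factor in the expectation is $0$ for $j_0<\ell$ and $1-\lambda^{2\ell}\geqslant1/2$ for $j_0=\ell$.

*Step 2: the gap.* Suppose that a signed sum vanishes. Repeat the corresponding $\ell$ indices periodically, with a uniform phase and a fair global sign. This is an ordering with $\nu=0$. By (14) and periodicity, $Z_0+r_0=0$ whenever $j_0=\ell$. Thus $\mathcal E^*\leqslant E_0$.

Suppose instead that no signed sum vanishes, and take any ordering. With probability at least $1/\ell-2\ell\nu$, we have $j_0=\ell$ and no defect at the times $2-2\ell,\dots,1$. On this event, (14) gives
$$Z_0+r_0=S+\lambda^\ell(S'+L^1_{1-2\ell}),$$
where $S,S'$ are signed sums of $s_1,\dots,s_\ell$. Here $|S|\geqslant1$, while the second term has absolute value at most $2\bar s\lambda^\ell/(1-\lambda)\leqslant1/2$. Therefore (15) yields
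$$\mathcal E^1\geqslant E_0+\frac{\kappa}{8\ell}-O(\nu).$$
By (13), an $M$ of polynomial bit length ensures that $\mathcal E^*\geqslant E_0+\kappa/(8\ell)$. By (5), the values of $H^*$ in the two cases are separated by a known interval of length $1/(16\ell)$.

*Step 3: return to dominance.* Let $(a,b)$ be the coordinates of the centers above. Replace them by $(a-D,\delta b)$, where $D$ is an integer with $a_i-D\leqslant-1$ for all $i$, and $\delta>0$ satisfies
$$\delta|b|\leqslant\beta_0,\qquad\beta_1\delta|b|^2\leqslant\frac{\kappa}{16\ell}.$$
Both can have polynomial bit length. The replacement changes $H$ into $\delta H$ plus a known constant, so the gap in $\mathcal E^*$ becomes $\kappa\delta/(8\ell)$.

Take the samples $\xi_i=\omega(x_i,y_i)$ for the new centers. Lemmas 3 and 6 give
$$\mathcal E^*-\frac{\kappa\delta}{16\ell}\leqslant\rho^2\leqslant\mathcal E^*.$$
Thus polynomially many binary digits of $\rho$ decide the instance. Since $\lambda$ is a fixed algebraic number, the samples can be computed to polynomially many digits in polynomial time. Moving each sample by at most $\eta$ changes $\rho$ by at most $\eta$, so rational approximations suffice. The required digits of $\rho$ are then obtained by bisection on $\epsilon$. ∎

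## 4 An Explicit Portfolio Example

### 4.1 Model and Data

We take two assets, $z=(1,0)$ and the equally weighted benchmark $w=(1/2,1/2)$, with $p=2$ and $f(x)=x_-^2$. In each scenario, exactly one asset falls short of the target:
$$P_\theta=(1-\theta)\delta_{(0,-2)}+\theta\delta_{(-2,0)}.$$
Let $V(\theta)$ be the value of (CP) with $\widehat P=P_\theta$. The empirical distribution of $N$ independent observations from $P_\theta$ is $P_{\theta_N}$, where $N\theta_N$ is binomial.

### 4.2 Asymptotic Property

**Theorem 5** (*Rational and irrational probabilities*) *In this example, fix $\epsilon^2>6$ and $\theta\in(0,1)$.*

*(i) The worst-case distribution is unique. It has exactly $s$ atoms if $\theta=r/s$ in lowest terms. If $\theta$ is irrational, it is atomless and is supported on a Cantor set of Hausdorff dimension zero.*

*(ii) The one-sided derivatives $V'_\pm(\theta)$ exist, and*
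$$\sqrt N\,(V(\theta_N)-V(\theta))\ \Rightarrow\ V'_+(\theta)G_+-V'_-(\theta)G_-,\qquad G\sim\mathcal N(0,\theta(1-\theta)).$$
*The limit is normal, possibly degenerate, if and only if $\theta$ is irrational.*

*Proof* Here $c=2(u-v)^2+2v^2$, and Theorem 1 concerns $t\in(1,2)$. The corresponding $\lambda\in(1/2,1)$ satisfies
$$2-t=\frac{2(1-\lambda)^2}{\lambda},\qquad\kappa=\frac{2(1-\lambda)}{1+\lambda}.$$
Label the scenarios $i=0,1$, and put $\bar y=-2/(2-t)$. In (9), the centers are $(\bar y+1-2i,\bar y)$ and $\tau_i=2-4/(2-t)$. Therefore
$$a_i=-\frac{\lambda}{1-\lambda}+(1-2i),\qquad b_i=-\frac{\lambda}{1-\lambda}-\lambda(1-2i).$$
These numbers are nonpositive, with $a_1<a_0$ and $b_1>b_0$. Up to a function of $\theta$ and $t$, the objective $H$ equals $4\lambda\sum_{d\geqslant1}\lambda^{d-1}\mathrm E[I_0I_d]$. By Lemma 4 and Theorem 1, the unique minimizing plan is $(\sigma_0,U_1,U_0)$, where $\sigma$ is Sturmian of slope $\theta$ and
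$$U_k=\bar y+\frac{2\lambda}{1+\lambda}\sum_{d\geqslant0}\lambda^d(\sigma_{k+d}-\sigma_{k-1-d}).\tag{16}$$
Since $g_k=1-2\sigma_{k-1}$, equation (6) gives $\mathcal E^*\leqslant2$ and
$$\Lambda_t(\theta)=4-\frac4{2-t}-\frac{16\lambda}{1+\lambda}\big(\theta-(1-\lambda)e_\lambda(\theta)\big).\tag{17}$$

The cost $T(t,\theta)$ of this plan is jointly continuous, by dominated convergence in $\varphi$. We have $\mathrm EU_0=\bar y$ and $c\leqslant2q/(2-t)$, so
$$2(\bar y+1)^2\leqslant T(t,\theta)\leqslant2(\bar y+1)^2+\frac4{2-t}.$$
The upper bound tends to $6$ as $t\downarrow1$, and the lower bound tends to infinity as $t\uparrow2$. Hence $T(t,\theta)=\epsilon^2$ has a solution $t(\theta)$. Lemma 1, (S1) and (S2) prove (i).

The solution $t(\theta)$ is unique, because the unique worst-case distribution determines $\mathrm EY=-2/(2-t)$. The bounds above keep $t(\theta)$ in a compact subinterval of $(1,2)$. It is therefore continuous in $\theta$.

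Put $\Psi_t(\theta)=(\epsilon^2-\Lambda_t(\theta))/t$. By Lemma 1, $V\leqslant\Psi_t$, with equality at $t=t(\theta)$. Consequently
$$\Psi_{t(\theta')}(\theta')-\Psi_{t(\theta')}(\theta)\leqslant V(\theta')-V(\theta)\leqslant\Psi_{t(\theta)}(\theta')-\Psi_{t(\theta)}(\theta).$$
Divide by $\theta'-\theta$ and let $\theta'\to\theta$ from either side. Using (17) and dominated convergence in (10), we obtain
$$V'_\pm(\theta)=\frac{16\lambda}{t(1+\lambda)}\big(1-(1-\lambda)e'_{\lambda,\pm}(\theta)\big)\qquad\text{at }t=t(\theta).$$
The limit law now follows from the central limit theorem for $\theta_N$.

For irrational $\theta$, the two derivatives agree and the limit is normal. For rational $\theta$, we have $V'_+<V'_-$, so the limit is nonconstant and has negative mean. If $V'_+V'_-\geqslant0$, it has zero as a median. If $V'_+V'_-<0$, it is nonpositive. In neither case is it normal. ∎

### 4.3 Numerical Illustration

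Table 1 lists exact evaluations of (16) at $t=5/3$, where $\lambda=2/3$ and $\bar y=-6$. In each row, the worst-case distribution is uniform over the listed values of $Y$. The portfolio return $X$ is the next value of $Y$ in cyclic order. The nominal distribution always has two atoms, while the number of worst-case atoms is the denominator of $\theta$.

**Table 1** Worst-case distributions for $t=5/3$

| $\theta$ | Values of $Y+6$ in cyclic order | $\epsilon^2-50$ |
|---|---|---|
| $1/2$ | $(12,-12)/25$ | $58/125$ |
| $1/3$ | $(12,-12,0)/19$ | $274/361$ |
| $2/5$ | $(156,-84,84,-156,0)/211$ | $28946/44521$ |

## 5 Conclusion

We examined the inner problem of the common worst-case model of [4] under second-order dominance constraints. When the portfolio and the benchmark share an asset, it contains the problem of ordering the samples along a stationary sequence. As a result, the sample size does not bound the number of worst-case scenarios, and feasibility is NP-hard at order 2. Under the conditions of Theorem 2, three samples can have a Cantor distribution as their only worst case.

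Two questions remain open here. For the expected loss, we proved that the number of atoms is unbounded, but not whether infinitely many can be necessary. Also, our hardness proof uses numbers with polynomially many digits, so it does not settle strong NP-hardness.
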